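# On the Price of Few Sampling Rounds in Collaborative PAC Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier that must serve $k$ populations can be trained cheaply if the learner may keep returning for more data from the populations it serves badly. In practice, only a few such rounds of data collection are possible. For realizable learning of a class of VC dimension $d$ in $r$ rounds, Haghtalab, Montasser and Qiao showed that the overhead over ordinary PAC learning lies between roughly $k^{1/r}$ and $k^{2/r}$. We show that the correct exponent is $1/\lceil r/2\rceil$. In particular, the leading term is the same for two rounds as for one, and the same for four as for three. When $d\ge k\log(k/\delta)$ and $\delta\le 1/k$, we determine the sample complexity up to universal constants for every $r$: it is $\Theta(Lk^{1/L}d/\varepsilon)$, where $L=\min\{\lceil r/2\rceil,\lceil\log_2k\rceil\}$. The lower bound adapts a stopping-time and pigeonhole argument that Faw, Caramanis and Hoffmann developed for bandits whose feedback depends on each arm's share of the pulls. The matching algorithm is a majority vote trained by multiplicative weights.

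## 1 Introduction

Suppose that $k$ hospitals want one diagnostic rule that is accurate on the patients of each of them. Collaborative PAC learning [BHPQ17], also called realizable multi-distribution learning, models this task. There are $k$ unknown distributions, all labeled by one concept from a class of VC dimension $d$, and the learner must output a single classifier with error at most $\varepsilon$ on each.

The cost depends on how the data are collected. If all samples are ordered in advance, about $dk/\varepsilon$ are needed, so collaboration saves nothing. If the learner may adapt its requests freely, about $(d+k)\log(k)/\varepsilon$ suffice [CZZ18, NZ18]. Each adaptation, however, means another data collection campaign. It is therefore natural to ask how much $r$ rounds can save.

Haghtalab, Montasser and Qiao [HMQ25] formulated this question. For $r=O(\log k)$, they gave an $r$-round algorithm that uses
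$$O\Big(k^{2/r}\log k\cdot\frac d\varepsilon+\frac{k\log k\,\log(k/\delta)}{\varepsilon}\Big)$$
samples, and they proved a lower bound of $\Omega\big(dk^{1/r}/(r\log^2k)\big)$ for large $d$. The exponents differ by a factor of two. Already for two rounds, the overhead could be anywhere between $\sqrt k$ and $k$.

We close this gap with an idea from the *affinity bandits* of Faw, Caramanis and Hoffmann [FCH25]. In their model, an arm gives weak feedback while its share of the pulls is small. Their lower bound stops the interaction when an arm's share first becomes large, and shows that little has been learned about the arm by then. A counting argument then shows that few arms can reach this point unless the number of pulls is already large.

Collaborative learning has no such feedback rule built in, but we show that a VC class can impose one. In our instance, each of a sequence of groups of distributions holds a secret, and reveals nothing about it until the group has received order $d$ samples.

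### 1.1 Main contributions

**A lower bound with the correct exponent.** Every $r$-round learner, proper or not, needs $\Omega(k^{1/\lceil r/2\rceil}d/\varepsilon)$ samples (Theorem 5.1). For every constant $r\ge2$, this improves the previous lower bound by a power of $k$. The table lists the exponent of $k$ in the term proportional to $d$.

| Rounds $r$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Lower bound [HMQ25, Theorem 2] | 1 | 1/2 | 1/3 | 1/4 | 1/5 | 1/6 |
| Upper bound [HMQ25, Theorem 1 and Remark 1], or trivial | 1 | 1 | 1/2 | 1/2 | 2/5 | 1/3 |
| **This paper (both bounds)** | **1** | **1** | **1/2** | **1/2** | **1/3** | **1/3** |

**A matching algorithm.** We give a $(2L-1)$-round learner whose leading term is $O(Lk^{1/L}d/\varepsilon)$, with no further logarithmic factor (Theorem 4.1). For $\delta\le1/k$, we show that the factor $L$ is necessary too.

**A separation from personalized learning.** If each distribution may receive its own classifier, the exponent $1/r$ is achievable. Requiring one shared classifier therefore nearly doubles the number of rounds needed for a given exponent.

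### 1.2 Related works

The closest work is [HMQ25]. Its lower bound hides distributions of several difficulty levels and argues that a learner with too few rounds must skip a level. We keep that outline, but our levels are hard for a different reason, explained in Section 3. From [FCH25] we take the method of analysis: stop at a threshold crossing, order the candidates by their crossing times, and fix a hard instance by averaging. We do not use their lemmas directly. Our class combines polynomial secret sharing [Sha79] with nested differences of sets [HSW90]. Our algorithm belongs to the boosting family [Sch90, Fre95], as do those of [CZZ18, NZ18, HMQ25]. Appendix A gives more detail.

## 2 Problem Setting

The learner knows a class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$. There are $k\ge2$ unknown distributions $D_1,\dots,D_k$ on $\mathcal X\times\{0,1\}$. Let $\mathrm{err}_i(g)$ be the probability that a classifier $g$ mislabels an example from $D_i$. We assume that some $h^*\in\mathcal H$ has $\mathrm{err}_i(h^*)=0$ for all $i$.

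**Definition 2.1 ($r$-round learner).** In each of $r$ rounds, the learner chooses how many samples to request from each distribution, using its own coins and the samples from earlier rounds. It then receives all of these samples, drawn independently. After the last round it outputs a classifier $g$. It is an *$(\varepsilon,\delta)$-learner* if, on every realizable instance,
$$\Pr\Big[\max_{i\in[k]}\mathrm{err}_i(g)\le\varepsilon\Big]\ge1-\delta .$$
We write $\mathsf N_r=\mathsf N_r(k,d,\varepsilon,\delta)$ for the least $N$ such that every class of VC dimension at most $d$ has an $r$-round $(\varepsilon,\delta)$-learner that always uses at most $N$ samples.

**Important features of the model:**

**(i) The output is unrestricted.** It need not lie in $\mathcal H$ or be a majority vote. Allowing randomized classifiers would change only constants, because rounding such a classifier at most doubles each error.

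**(ii) The output is shared.** It sees a test point, but not the index of the distribution that produced it.

**(iii) Round sizes are adaptive.** Only the total is limited, so the learner may spend nearly all of its budget in a round of its choice.

Throughout, we write
$$\lambda=\log_2k,\qquad L=\min\{\lceil r/2\rceil,\lceil\lambda\rceil\},\qquad B=k^{1/L}.$$
The symbols $\lesssim$ and $\gtrsim$ hide universal constants. We make the usual measurability assumptions and use the following result.

**Theorem 2.2 ([Han16]).** For every class of VC dimension $d$, there is a learner that takes $O((d+\log(1/\delta'))/\varepsilon')$ samples from one realizable distribution and, with probability at least $1-\delta'$, outputs a classifier of error at most $\varepsilon'$.

## 3 Why is the problem difficult?

**Personalized learners achieve the exponent $1/r$.** Suppose each distribution may receive its own classifier, and use the elimination scheme of [BHPQ17]. In each round, learn the uniform mixture of the remaining distributions to error $\varepsilon/(4k^{1/r})$. By Markov's inequality, at most a $1/(2k^{1/r})$ fraction of them have error above $\varepsilon/2$. Using fresh samples drawn in the same round, run a test on each distribution that passes errors of at most $\varepsilon/2$ and fails errors above $\varepsilon$. Retire the distributions that pass.

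After $r$ rounds none remain, and the cost is $O\big(r(k^{1/r}d+k\log(rk/\delta))/\varepsilon\big)$. A stronger lower bound must therefore come from the task of merging good classifiers into one.

**Merging can take an extra round.** In the following informal example, every distribution has a constant label, so personalized learning is trivial. Points are triples $(x,v_1,v_2)$ over a large field, and $P_1,P_2$ are random polynomials of degree about $d$.

- One distribution is positive. Its points satisfy $v_1=P_1(x)$.
- Many distributions are negative, and their points are uniformly random.
- One exceptional negative distribution satisfies both $v_1=P_1(x)$ and $v_2=P_2(x)$.

Give the learner $o(dk)$ samples. The first round identifies the positive distribution by its label, but collects too few of its samples to reveal $P_1$. The second round reveals $P_1$, and only then does the exceptional distribution look different from the other negative ones. Separating it from the positive distribution requires $P_2$, which takes a third round.

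**Repeating the example must not increase the dimension.** For $r$ rounds we need about $r$ independent polynomials. If each added $d$ to the VC dimension, the lower bound would lose a factor of $r$. We nest the polynomial constraints so that the dimension is $O(d)$ however many there are.

## 4 Sample upper bound for a limited number of rounds

Algorithm 1 trains $2L-1$ classifiers, one per round, and takes their majority.

> **Algorithm 1: Majority vote with graded weights**
>
> Set $R=2L-1$ and $\gamma=4B$. Let $p$ be the largest integer power of $2$ with $17\gamma p\le1$. Set $\theta=\max\{p,1/(4L)\}$ and $W_i=1$ for all $i$.
>
> In round 1, also draw from each $D_i$ a validation set $V_i$ of size $n_v=\lceil8\ln(400k^{10}/\delta)/(\theta\varepsilon)\rceil$.
>
> For $t=1,\dots,R$:
> 1. Draw fresh samples from the mixture of the $D_i$ with weights proportional to $W_i$. Apply Theorem 2.2 with $\varepsilon'=p\varepsilon$ and $\delta'=\delta/(2R)$ to obtain $h_t$.
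> 2. Let $\hat\alpha_{t,i}$ be the error of $h_t$ on $V_i$, divided by $\varepsilon$.
> 3. If $\hat\alpha_{t,i}<\theta/2$, set the *score* $\sigma_{t,i}$ to $p$. Otherwise, let $\sigma_{t,i}$ be the smallest element of $\{p,2p,4p,\dots,1\}$ that is at least $\min\{1,2\hat\alpha_{t,i}\}$.
> 4. Set $W_i\leftarrow W_i(1+\gamma\sigma_{t,i})$ for every $i$.
>
> Output the majority vote of $h_1,\dots,h_R$.

Step 1 takes one round, because the learner can draw the mixture indices before it makes its requests.

The total weight at most doubles in each round, so it ends at no more than $2^Rk$. Now suppose the majority has error above $\varepsilon$ on $D_i$. Each point it mislabels is mislabeled by at least $L$ voters. The voters' errors, measured in units of $\varepsilon$ and capped at $1$, therefore sum to at least $L$. By concavity, $W_i$ is smallest when this sum is concentrated on $L$ voters, and even then $W_i$ is about $\gamma^L$. This exceeds the total weight, which is a contradiction. Appendix B makes the argument precise.

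**Theorem 4.1 (Guarantee for Algorithm 1).** For all $k\ge2$, $r,d\ge1$ and $\varepsilon,\delta\in(0,1)$,
$$\mathsf N_r\ \lesssim\ \frac{L\,k^{1/L}\,d+\min\{L,k^{1/L}\}\,k\log(k/\delta)}{\varepsilon}.$$

## 5 Lower bound for arbitrary learners

Our main result shows that no way of collecting or combining data has a better exponent than majority voting.

**Theorem 5.1.** There is a universal constant $C_0$ such that, for all $k,d\ge C_0$, $r\ge1$, $\varepsilon\le1/8$ and $\delta\le1/10$,
$$\mathsf N_r\ \gtrsim\ \Big(1+\frac{L^2}{\log_2 k}\Big)k^{1/L}\,\frac d\varepsilon .\tag{1}$$
If in addition $\delta\le\max\{2^{-8L},1/k\}$, then
$$\mathsf N_r\ \gtrsim\ L\,k^{1/L}\,\frac d\varepsilon .\tag{2}$$

**Remark 5.2 (Comparison to earlier lower bounds).** For $r=\Omega(\log k)$, bound (1) becomes $\Omega(d\log(k)/\varepsilon)$, which is stated in [CZZ18, Theorem 6]. We claim no novelty for that case. For smaller $r$, put $y=\lambda/L$. The right side of (1) is then at least $(2^y/y^2)\,\lambda d/\varepsilon$. Thus $\Omega(\log k)$ rounds are necessary to learn with $O(d\log(k)/\varepsilon)$ samples. The lower bound of [HMQ25] quoted in Section 1 gives $\Omega(\log k/\log\log k)$ for constant $\varepsilon$.

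**Corollary 5.3 (Comparison of Theorems 4.1 and 5.1).** Let $k,d\ge C_0$ and $\varepsilon,\delta<1/10$.

(a) If $d\ge k\log(k/\delta)$ and $\delta\le1/k$, then $\mathsf N_r=\Theta(Lk^{1/L}d/\varepsilon)$ for every $r$, with universal constants.

(b) If $d\ge k\log(k/\delta)$, then for every $r$ and $\delta$ the two theorems differ by a factor of $O(\min\{L,\log(k)/L\})$.

(c) If $d$ is at least a large constant times $k$, and either $r=O(1)$ or $r=\Omega(\log k)$, then for every $\delta$,
$$\mathsf N_r=\Theta\Big(\frac{Lk^{1/L}d+k\log(k/\delta)}{\varepsilon}\Big).$$

*Proof.* In (a) and (b), the first term of Theorem 4.1 dominates, and we compare it with (2) and (1) respectively. In (c), we have $\min\{L,B\}=O(1)$ and $1+L^2/\lambda=\Theta(L)$. The additive term is necessary by [BHPQ17], which gives a class of VC dimension $O(k)$ that requires $\Omega(k\log(k/\delta)/\varepsilon)$ samples for $\varepsilon,\delta<1/10$, with any number of rounds. ∎

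### 5.1 Proof sketch

The full proof is in Appendix C. It suffices to treat constant $\varepsilon$.

**Step 1: Building feedback that depends on sample counts.** A point consists of a field element $x$ and $m$ tags. A distribution of level $t$ sets its first $t$ tags to $P_1(x),\dots,P_t(x)$ and fills the others with noise. Its label is $t\bmod2$. The indices form two nested chains, $S_0\supset S_2\supset\cdots$ and $S_{-1}\supset S_1\supset\cdots$, where $S_t$ is a random one of $b$ blocks of $S_{t-2}$. Level $t$ is $S_t\setminus S_{t+2}$. Until order $d$ samples have come from $S_t\cup S_{t+1}$, tags $t,\dots,m$ look like pure noise.

**Step 2: Stopping at the first crossing.** Call a set heavy once it has received more than $w\approx d$ samples. Let $\tau_t$ be the first round in which $S_t$ or $S_{t+1}$ is heavy. Up to that round, the learner's requests are the same as in a run that does not depend on the choice of $S_{t+1}$ or $S_{t+2}$. This replaces the stopped divergence decomposition of [FCH25]. Here the divergence before the stopping time is zero, so a coupling is enough.

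**Step 3: Counting the blocks that can cross.** Call $t$ a skip if $\tau_{t+1}=\tau_t<\infty$. To skip, the learner must make the correct block heavy without knowing which block is correct. With $N$ samples, at most $N/w$ incorrect blocks ever become heavy. Ordering the blocks by crossing time shows that the expected number of skips is $O((m+N/w)/b)$.

**Step 4: From few skips to many samples.** Without skips, the learner passes at most one level per round. Each chain shrinks only at every second level, so $k\approx b^L$ distributions accommodate $2L$ levels. This gives the exponent. To obtain the factor $L$ in (2), we let the numbers of blocks react to the learner's round sizes. Only $2^{O(L)}$ sequences of block numbers can arise, so one fixed sequence is hard with probability $2^{-O(L)}$.

## Discussion and limitations

We have determined the exponent in the tradeoff between rounds and samples for realizable collaborative learning. In the worst case, the rounds that boosting spends on building a majority cannot be saved by any other method, even with unlimited computation.

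Two smaller gaps remain. First, for constant $\delta$ and $1\ll r\ll\log k$, our bounds on the leading term differ by a factor of order $\min\{r,\log(k)/r\}$, which is at most $\sqrt{\log k}$. We do not know which bound is tight there. Second, we do not determine the additive term in $k$ for intermediate $r$ or for small $d$.

Our hard class is algebraic and uses a large field. Natural classes such as halfspaces may admit a better tradeoff. We also make no claim about the optimal tradeoff when labels are noisy.

## A Extended related works

**Collaborative learning.** Blum et al. [BHPQ17] introduced both the personalized and the shared-classifier problems. Multiplicative weights reduced the overhead for a shared classifier to $O(\log k)$ [CZZ18, NZ18]. The agnostic problem was studied in [HJZ22, AHZ23], and near-optimal sample bounds were obtained in [ZZC+24, Pen24]. Bounded label noise is treated in [HSJ26].

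**Limited adaptivity.** Tradeoffs between rounds and samples for bandit and ranking problems appear in [AAAK17]. A tradeoff between passes and memory for learning $k$ tasks, also based on boosting, appears in [CPP22].

**Boosting.** The exponent in Theorem 4.1 is the one suggested by boost-by-majority [Fre95]. It is observed in [HMQ25, Remark 1] that this method, or that of [Sch90], gives overhead $\widetilde O(\sqrt k)$ in three rounds. Our graded scores remove the extra factors from the leading term. We reuse the validation sets by the description-length argument from adaptive data analysis [DFH+15].

## B A majority-vote algorithm with graded weights

Write $\alpha_{t,i}=\mathrm{err}_i(h_t)/\varepsilon$. By the choice of $p$, we have $1/p<136B$. We first show that the scores are reliable even though the validation sets are reused.

**Lemma B.1 (Scores track errors).** With probability at least $1-\delta/2$, the following hold for all $t$ and $i$:

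(a) $\sigma_{t,i}\le p+16\alpha_{t,i}$;

(b) if $\alpha_{t,i}\ge1/(4L)$, then $\sigma_{t,i}\ge\min\{1,\alpha_{t,i}\}$.

*Proof.* Draw in advance the learner's coins and an infinite sequence of training samples from each distribution. Fix $i$, and condition on these and on all $V_j$ with $j\ne i$. By induction on $t$, the classifier $h_t$ is then a fixed function of $(\sigma_{1,i},\dots,\sigma_{t-1,i})$.

A score takes $G=1+\log_2(1/p)\le10B$ values. Hence $h_1,\dots,h_R$ lie in a family of classifiers that does not depend on $V_i$ and has size at most
$$\sum_{t=1}^RG^{t-1}\le(10B)^{2L}=100^Lk^2\le100k^9,$$
where we used $L\le\lambda+1$.

Take a member of this family with true error $\alpha\varepsilon$ and error $\hat\alpha\varepsilon$ on $V_i$. Chernoff bounds give $\Pr[\hat\alpha>2\alpha+\theta/4]\le e^{-n_v\varepsilon\theta/4}$. If $\alpha\ge\theta$, they also give $\Pr[\hat\alpha<\alpha/2]\le e^{-n_v\varepsilon\theta/8}$. By a union bound over the family and over $i$, none of these events occurs, except with probability
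$$k\cdot100k^9\cdot\frac{2\delta}{400k^{10}}=\frac\delta2 .$$
Assume that none occurs, and drop the subscripts $t,i$.

For (a), there is nothing to prove if $\hat\alpha<\theta/2$. Otherwise $\hat\alpha\le2\alpha+\theta/4\le2\alpha+\hat\alpha/2$, so $\hat\alpha\le4\alpha$. Since $2\hat\alpha\ge\theta\ge p$, rounding up costs at most a factor of two. Thus $\sigma\le4\hat\alpha\le16\alpha$.

For (b), if $\alpha\ge\theta$, then $\hat\alpha\ge\alpha/2\ge\theta/2$, and so $\sigma\ge\min\{1,\alpha\}$. If $1/(4L)\le\alpha<\theta$, then $\theta=p$, and so $\sigma\ge p>\alpha$. ∎

**Lemma B.2 (A badly served distribution has large weight).** Suppose that Lemma B.1(b) holds and that the majority vote has error above $\varepsilon$ on $D_i$. Then the final weight satisfies $W_i>2^Rk$.

*Proof.* Let $\pi_t$ be the probability under $D_i$ that $h_t$ errs, given that the majority errs. Then $\pi_t\le\min\{1,\alpha_{t,i}\}$ and $\sum_t\pi_t\ge L$.

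Replace by $0$ every $\pi_t$ that is below $1/(4L)$. This lowers the sum by less than $1/2$. By Lemma B.1(b), we now have $\sigma_{t,i}\ge\pi_t$ for all $t$. Lower the entries further until they sum to exactly $L-1/2$.

The concave function $\sum_t\ln(1+\gamma\pi_t)$ attains its minimum over $\{\pi\in[0,1]^R:\sum_t\pi_t=L-1/2\}$ at a vertex. Every vertex has $L-1$ entries equal to $1$, one entry equal to $1/2$, and zeros elsewhere. Therefore
$$W_i\ge(1+\gamma)^{L-1}(1+\gamma/2)>\gamma^L/2=2^Rk.\qquad∎$$

*Proof of Theorem 4.1.* The algorithm uses $R=2L-1\le r$ rounds. With probability at least $1-\delta$, the conclusions of Lemma B.1 hold and all $R$ calls to Theorem 2.2 succeed.

On this event, the weighted average of $\alpha_{t,i}$ in round $t$ is at most $p$. By Lemma B.1(a), the weighted average of $\sigma_{t,i}$ is at most $17p$. Each round thus multiplies $\sum_iW_i$ by at most $1+17\gamma p\le2$, and at the end $\sum_iW_i\le2^Rk$. By Lemma B.2, the majority has error at most $\varepsilon$ on every $D_i$.

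Training uses $O(LB(d+\log(2R/\delta))/\varepsilon)$ samples. Validation uses $kn_v=O(\min\{L,B\}\,k\log(k/\delta)/\varepsilon)$ samples. Since $\max\{L,B\}\le k$, the term $LB\log(2R/\delta)/\varepsilon$ is absorbed by the validation bound. ∎

## C Lower bound for arbitrary learners – Deferred proofs

### C.1 Environment construction

Let $w=\lfloor d/32\rfloor$ and $\kappa=\lfloor\lambda\rfloor-1$. We take $C_0$ large enough that $w\ge60$ and $\kappa\ge8$. Fix an even integer $m\ge2$ and a prime $q\ge25(w+1)$.

**The class.** Let $\mathcal X=\{\bot\}\cup(\mathbb F_q\times\mathbb F_q^m)$. We call $v_1,\dots,v_m$ the *tags* of the point $(x,v)$. Let $P=(P_1,\dots,P_m)$ be a tuple of polynomials over $\mathbb F_q$ of degree less than $2w$. Define
$$\mathrm{dep}_P(x,v)=\max\{j\in\{0,\dots,m\}: v_c=P_c(x)\text{ for all }1\le c\le j\}.$$
Set $h_P(x,v)=\mathrm{dep}_P(x,v)\bmod2$ and $h_P(\bot)=0$. Let $\mathcal H$ consist of all the $h_P$.

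**Lemma C.1 (The dimension does not grow with $m$).** The VC dimension of $\mathcal H$ is less than $32w\le d$.

*Proof.* A shattered set cannot contain $\bot$. Let $Y$ be a set of $32w$ other points. We bound the number of labelings of $Y$ by giving each a short description.

Fix $P$, and group the points of $Y$ into fibers by their first coordinate. In the fiber over $x$, pick a point $z_x$ of greatest depth, and call this depth $j_x$. Let $X^*$ consist of $2w$ values of $x$ with the largest $j_x$, or of all values if there are fewer than $2w$.

*Points over $X^*$.* Let $z$ lie over $x\in X^*$, and let $\ell(z)$ be the length of the longest common prefix of the tags of $z$ and $z_x$. If $\ell(z)<j_x$, then $z$ has depth $\ell(z)$. Otherwise $z$ has depth at least $j_x$, and hence exactly $j_x$.

Let $z'_x$ minimize $\ell$ among the points of the fiber with $\ell\ge j_x$. Then $z$ has label $j_x\bmod2$ if $\ell(z)\ge\ell(z'_x)$, and label $\ell(z)\bmod2$ otherwise. So the labels in this fiber are determined by $z_x$, $z'_x$ and one bit.

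*Other points.* If there are any, then $|X^*|=2w$. Let $j=\min_{x\in X^*}j_x$. For each $c$, let $Q_c$ be the polynomial of degree less than $2w$ that interpolates the $c$-th tags of the points $z_x$, $x\in X^*$. Then $Q_c=P_c$ for $c\le j$.

A point $z$ that is not over $X^*$ has depth at most $j$, so $\mathrm{dep}_P(z)=\min\{\mathrm{dep}_Q(z),j\}$. The tuple $Q$ is determined by the chosen points $z_x$. The remaining labels are therefore determined by $j\bmod2$ and by the set $\{z\in Y:\mathrm{dep}_Q(z)\ge j\}$. Given $Q$, this set has at most $32w+1$ possible values.

*Counting.* The set $Y$ has at most $(16e)^{2w}$ subsets of size at most $2w$. The number of labelings is thus at most
$$(16e)^{4w}\cdot2^{2w}\cdot2(32w+1)<2^{32w}.\qquad∎$$

**The random instance.** A *profile* is a sequence $b_1,\dots,b_m\ge2$ of powers of two such that the product over odd $t$ and the product over even $t$ are both at most $2^\kappa$.

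Let $S_{-1}$ and $S_0$ be two fixed disjoint intervals in $[k]$, each of size $2^\kappa$. For $t=1,\dots,m$, cut $S_{t-2}$ into $b_t$ equal intervals, called *$t$-blocks*, and let $S_t$ be one of them, chosen uniformly and independently. Put $S_{m+1}=S_{m+2}=\emptyset$.

For $0\le t\le m$, an index has *level* $t$ if it lies in $S_t\setminus S_{t+2}$. All other indices are *idle*. Levels $m-1$ and $m$ are nonempty. An index has level at least $c$ exactly when it lies in $S_c\cup S_{c+1}$, and it has odd level exactly when it lies in $S_1$.

Draw $P$ uniformly and independently of the sets. For an idle index $i$, let $D_i$ be the point mass at $(\bot,0)$. For an index $i$ of level $t$, a sample from $D_i$ has label $t\bmod2$, and its point $(x,v)$ is generated as follows:

- $x$ is uniform on $\mathbb F_q$, and $v_c=P_c(x)$ for $c\le t$;
- if $t<m$, then $v_{t+1}$ is uniform on $\mathbb F_q\setminus\{P_{t+1}(x)\}$;
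- the remaining tags are independent and uniform.

This point has depth exactly $t$, so $h_P$ has zero error on every $D_i$.

### C.2 Notation overview

Until the proof of Theorem 5.1, fix an $r$-round learner that requests at most $N\le q$ samples, whatever answers it receives. Number its samples by round, and within a round by index.

**The lazy run.** We analyze a version of the interaction that postpones the choice of $P$. Draw in advance the *noise*: a uniformly random sequence of distinct field elements $x_1,x_2,\dots$, and independent uniform field elements $u_{n,c}$.

If sample $n$ is requested from an idle index, it equals $(\bot,0)$. Otherwise, it has first coordinate $x_n$ and the label of its level. Its $c$-th tag is $u_{n,c}$, with the following exception.

> $(\ast)$ Suppose the sample comes from $S_c\cup S_{c+1}$, and so did at least $2w$ earlier samples. Then its $c$-th tag is the value at $x_n$ of the polynomial of degree less than $2w$ that interpolates the $c$-th tags of the first $2w$ of those samples.

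After the run, draw each $P_c$ independently and uniformly among the polynomials that agree with the $c$-th tags of the samples from $S_c\cup S_{c+1}$.

The values of a uniform polynomial of degree less than $2w$ at $2w$ distinct points are independent and uniform, and they determine the polynomial. So the lazy run, jointly with $P$, has the law of the true interaction with two changes. First coordinates are drawn without replacement, and tag $t+1$ of a level-$t$ sample is uniform on all of $\mathbb F_q$. The two experiments can therefore be coupled to agree except with probability $(N^2+N)/q$.

**Definition C.2 (Crossing times).** A set of indices is *heavy at round $\rho$* if more than $w$ samples are requested from it in rounds $1,\dots,\rho$. Otherwise it is *light* at round $\rho$. For $1\le t\le m$, let $\tau_t$ be the first round of the lazy run at which $S_t$ or $S_{t+1}$ is heavy, with $\tau_t=\infty$ if there is none. Put $\tau_0=1$. We call $t\in\{0,\dots,m-1\}$ a *skip* if $\tau_{t+1}=\tau_t<\infty$.

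Since $S_{t+2}\subseteq S_t$, we have $\tau_0\le\tau_1\le\dots\le\tau_m$.

### C.3 Proofs

We first show that a successful learner must make the last set heavy.

**Lemma C.3.** On the random instance, the learner's output $g$ satisfies
$$\Pr\Big[\max_i\mathrm{err}_i(g)>\frac18\Big]\ge\frac25\Pr[\tau_m=\infty]-\frac{N^2+N}q .$$

*Proof.* Work in the lazy run. Condition on the sets, the learner's coins, all samples, and $P_1,\dots,P_{m-1}$. This fixes $g$ and $\tau_m$. Suppose $\tau_m=\infty$. Then at most $w$ values of $P_m$ have been fixed, and $P_m(x)$ is uniform for every other $x$.

Let $\bar g$ be the average of $g(x,P_1(x),\dots,P_{m-1}(x),u)$ over all $x,u\in\mathbb F_q$. Level $m$ has label $0$, so the conditional expectation of the error on it is at least $\bar g-w/q$. Level $m-1$ has label $1$, so the error on it is at least $1-\bar g-1/q$.

The larger of these two errors has conditional expectation at least $\frac12-\frac{w+1}{2q}\ge0.48$. As it is at most $1$, it exceeds $1/8$ with conditional probability at least $(0.48-\frac18)/\frac78>\frac25$. The coupling in Section C.2 transfers the bound to the true interaction. ∎

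The next lemma says that the learner sees nothing of the deeper levels before a crossing. For $t\ge1$, we say that a round is answered with *mask $t$* if rule $(\ast)$ is switched off in that round for all tags $c\ge t$.

**Lemma C.4 (No information before a crossing).**

(a) The answers in a round with mask $t$ are determined by the earlier samples, the requests, the noise, and $S_1,\dots,S_t$.

(b) If $S_t$ and $S_{t+1}$ are both light at that round, the mask does not change the answers.

*Proof.* Labels and idleness are determined by $S_1$. For $c<t$, rule $(\ast)$ uses only $S_c$ and $S_{c+1}$. This proves (a).

For $c\ge t$, we have $S_c\cup S_{c+1}\subseteq S_t\cup S_{t+1}$. Under the assumption of (b), this set has supplied at most $2w$ samples by the end of the round. So $(\ast)$ does not apply to tag $c$. ∎

We now count crossings. As in [FCH25], we order the candidates by the time at which they cross.

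**Lemma C.5 (Few skips).** Suppose $b_t=b$ for all $t$, and let $Z$ be the number of skips. Then
$$\mathbb E Z\le\frac{3(m+N/w)}b,\qquad\qquad(m-1)\Pr[\tau_m<\infty]\le\frac{2N}w+\mathbb EZ .$$

*Proof.* For $1\le t\le m$, let $K_t$ be the number of $t$-blocks that are heavy at the end of the lazy run, and put $K_{m+1}=0$. The $t$-blocks other than $S_t$ lie in $S_{t-2}\setminus S_t$, and these sets are disjoint for different $t$. Hence
$$\sum_{t=1}^mK_t\le m+N/w.\tag3$$

Fix $t\in\{1,\dots,m-1\}$. Let $\mathcal G$ consist of the noise, the learner's coins and $S_1,\dots,S_t$. Consider the *masked run*, in which every round has mask $t$. By Lemma C.4(a), it is determined by $\mathcal G$.

By Lemma C.4(b) and induction on the rounds, the lazy and masked runs have the same answers before round $\tau_t$. They have the same requests up to and including round $\tau_t$. In particular, $\tau_t$ can be computed from the masked run and $S_{t+1}$.

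*The set $S_{t+1}$.* Let $\rho$ be the first round at which $S_t$ is heavy in the masked run, or the last round if there is none. List the $(t+1)$-blocks that are heavy at round $\rho$ of the masked run as $C_1,\dots,C_H$, in the order in which they become heavy. Break ties by index. This list is determined by $\mathcal G$, and given $\mathcal G$, the block $S_{t+1}$ is uniform.

If $\tau_t<\infty$, then $\tau_t\le\rho$. So $S_{t+1}$ can be heavy at round $\tau_t$ only if it is on the list, which has conditional probability $H/b$.

If $S_{t+1}=C_j$, the requests in the two runs agree through the round at which $C_j$ becomes heavy, so $K_{t+1}\ge j$. If $S_{t+1}$ is not on the list, they agree through round $\rho$, so $K_{t+1}\ge H$. Thus
$$\mathbb E[K_{t+1}\mid\mathcal G]\ge\frac{H(H+1)/2+(b-H)H}b\ge\frac H2 .$$
It follows that
$$\Pr[\tau_t<\infty\text{ and }S_{t+1}\text{ is heavy at }\tau_t]\le2\,\mathbb EK_{t+1}/b.\tag4$$

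*The set $S_{t+2}$.* Condition on $\mathcal G$ and $S_{t+1}$. This fixes $\tau_t$ and all requests through round $\tau_t$. The set $S_{t+2}$ is still a uniform $(t+2)$-block, or is empty if $t=m-1$. Therefore
$$\Pr[\tau_t<\infty\text{ and }S_{t+2}\text{ is heavy at }\tau_t]\le\mathbb EK_{t+2}/b.\tag5$$

Under the same conditioning, each request to $S_t$ through round $\tau_t$ falls outside $S_{t+2}$ with probability at least $1/2$. Writing $N_t$ for the total number of samples requested from level $t$, we obtain
$$\mathbb EN_t\ge\frac w2\Pr[\tau_t<\infty\text{ and }S_t\text{ is heavy at }\tau_t].\tag6$$

*Summing over $t$.* Bounds (4) and (5) also hold for $t=0$, because the requests of round 1 are independent of $S_1$ and $S_2$. If $t$ is a skip, then $S_{t+1}$ or $S_{t+2}$ is heavy at $\tau_t$. Summing (4) and (5) over $t$ and applying (3) proves the first claim.

Suppose $\tau_m<\infty$ and $t\in\{1,\dots,m-1\}$ is not a skip. Then $\tau_t<\tau_{t+1}$, so $S_{t+1}$ is light at $\tau_t$, and $S_t$ must be heavy. The probability in (6) is thus at least $\Pr[\tau_m<\infty]-\Pr[t\text{ is a skip}]$. Summing (6) and using $\sum_tN_t\le N$ proves the second claim. ∎

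We draw two consequences. The first holds for any number of rounds.

**Claim C.6.** Let $m=2\lfloor\kappa/8\rfloor$ and $N\le mw/20$. Then some profile has $\Pr[\tau_m=\infty]\ge3/4$.

*Proof.* Take $b_t=256$ for all $t$. By Lemma C.5, $\mathbb EZ\le3.15m/256\le m/80$, and so $(m-1)\Pr[\tau_m<\infty]\le9m/80$. Since $m-1\ge m/2$, we get $\Pr[\tau_m<\infty]\le9/40$. ∎

**Claim C.7.** Suppose $L\le\lambda/16$ and $r\le2L$. Let $s=\lfloor L^2/\lambda\rfloor$, $m=2(L+s)$ and $N\le(s+1)Bw/384$. Then some profile has $\Pr[\tau_m=\infty]\ge3/4$.

*Proof.* Take $b_t=b=2^{\lfloor\kappa/(L+s)\rfloor}$ for all $t$. We have $\kappa>\lambda-2$ and
$$\frac\lambda{L+s}\ge\frac\lambda L-\frac{\lambda s}{L^2}\ge\frac\lambda L-1 .$$
Hence $b\ge2^{\lambda/L-4}=B/16$. Also $m\le4L$.

If $\tau_m<\infty$, then $1=\tau_0\le\dots\le\tau_m\le2L$. At most $2L-1$ of these $m$ steps are strict, so $Z\ge2s+1\ge s+1$. By Markov's inequality and Lemma C.5,
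$$\Pr[\tau_m<\infty]\le\frac{192L}{B(s+1)}+\frac{48N}{wB(s+1)} .$$
The second term is at most $1/8$. For the first, put $y=\lambda/L\ge16$. Since $s+1>L^2/\lambda$, this term is at most $192\,y\,2^{-y}\le3/64$. ∎

A constant profile cannot give the factor $L$ in (2), because the learner can pay for one skip with a single large round. We therefore let the profile respond to the learner, and then remove this dependence by averaging.

**Lemma C.8 (Fixing an adaptive profile).** Suppose $L\le\lambda/16$ and $r\le2L$. Let $m=2L$ and $N\le LBw/128$. Then some profile has $\Pr[\tau_m=\infty]\ge2^{-5L}$.

*Proof.* Add empty rounds so that there are exactly $2L$. Let $b=2^{\lfloor\kappa/L\rfloor-1}$, so that $b\ge B/16\ge2^{12}$. Let $\mathcal J$ be the set of sequences of nonnegative integers $(j_1,\dots,j_{2L})$ with sum at most $L$. Then $|\mathcal J|=\binom{3L}L\le8^L$. For each such sequence, $b_t=2^{j_t}b$ is a profile, because $(2b)^L\le2^\kappa$.

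Consider the following experiment. For $t=1,\dots,2L$:

1. The learner makes its requests for round $t$. Let $M_t$ be the number of samples requested from $S_{t-2}$ in rounds $1,\dots,t$.
2. Let $j_t\ge0$ be the least integer with $2^{j_t}b\ge2M_t/w$. Cut $S_{t-2}$ into $2^{j_t}b$ blocks, and choose $S_t$ uniformly among them.
3. If $S_t$ is heavy at round $t$, halt. Otherwise, answer the round with mask $t$, which is possible by Lemma C.4(a).

We check that Step 2 is well defined. Let $n_t$ be the size of round $t$, with $n_0=0$. If the experiment reaches round $t\ge3$, then $S_{t-2}$ was light at round $t-2$. Thus $M_t\le w+n_{t-1}+n_t$, and this bound is trivial for $t\le2$. If $j_t\ge1$, minimality gives $j_t\le2^{j_t-1}<2M_t/(bw)$. Summing over the rounds reached,
$$\sum_tj_t\le\frac{4L}b+\frac{4N}{bw}\le\frac L2+\frac L2=L .$$
So the blocks are always nonempty, and every completed sequence lies in $\mathcal J$.

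In Step 2, at most $M_t/w$ blocks are heavy, which is at most half of them. The experiment therefore completes all $2L$ rounds with probability at least $4^{-L}$. By the pigeonhole principle, there is a fixed $j^*\in\mathcal J$ such that, with probability at least $4^{-L}8^{-L}=2^{-5L}$, the experiment completes and selects $j^*$.

Now fix the profile given by $j^*$ in advance, and answer each round $t$ with mask $t$. This run can be coupled to coincide with the experiment for as long as the experiment continues and follows $j^*$. Hence, with probability at least $2^{-5L}$, every $S_t$ is light at round $t$.

On that event, $S_{t+1}$ is also light at round $t$, because it is light at round $t+1$ or is empty. By Lemma C.4(b) and induction, the masks change nothing, and the run is the lazy run. Finally, $S_m$ is light at the last round, so $\tau_m=\infty$. ∎

It remains to introduce the factor $1/\varepsilon$ and to combine the cases.

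*Proof of Theorem 5.1.* Each of Claim C.6, Claim C.7 and Lemma C.8 specifies a value of $m$ and a sample budget, which we call $N_0$. Let $\delta_0=1/10$ for the two claims, and $\delta_0=2^{-8L}$ for the lemma. In all three cases $\ln(1/\delta_0)\le N_0/2$. This uses $w\ge60$ in the first case and $B\ge2^{16}$ in the other two.

Choose $q$ large enough in terms of $N_0$, $w$ and $L$. This fixes $\mathcal H$, which has VC dimension at most $d$ by Lemma C.1 and does not depend on the profile. We have $\frac25\cdot\frac34>\frac2{10}$ and $\frac25\,2^{-5L}>2\cdot2^{-8L}$. So by Lemma C.3, $\mathcal H$ has no $r$-round $(1/8,2\delta_0)$-learner that uses at most $N_0$ samples.

Suppose that $\mathcal H$ has an $r$-round $(\varepsilon,\delta_0)$-learner $\mathcal A$ that uses $N\le N_0/(32\varepsilon)$ samples. Given a realizable instance $(D_i)$, run $\mathcal A$ on the instance in which a sample comes from $D_i$ with probability $8\varepsilon$ and equals $(\bot,0)$ otherwise. This instance is also realizable. The simulation takes $r$ rounds, because the coins for a round can be tossed before its requests are made.

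The number of samples actually drawn is dominated by a $\mathrm{Binomial}(N,8\varepsilon)$ variable. By a Chernoff bound, it exceeds $16\varepsilon N+\ln(1/\delta_0)\le N_0$ with probability at most $\delta_0$. We abort if the budget $N_0$ would be exceeded. Error at most $\varepsilon$ on the diluted distribution implies error at most $1/8$ on $D_i$. We have built a $(1/8,2\delta_0)$-learner with at most $N_0$ samples, which is a contradiction. Therefore
$$\mathsf N_r>\frac{N_0}{32\varepsilon}\qquad\text{whenever }\delta\le\delta_0.\tag7$$

**Case 1: $L>\lambda/16$.** Then $B<2^{16}$ and $L\le2\lambda$, so the right sides of (1) and (2) are both $O(\lambda d/\varepsilon)$. Claim C.6 has $N_0\gtrsim\lambda d$. Both bounds follow from (7).

**Case 2: $L\le\lambda/16$.** Then $L=\lceil r/2\rceil$, so $r\le2L$. Claim C.7 has $N_0\gtrsim(1+L^2/\lambda)Bd$, and (7) gives (1). In this case $1/k\le2^{-8L}$, so the hypothesis of (2) says that $\delta\le2^{-8L}$. Lemma C.8 has $N_0\gtrsim LBd$, and (7) gives (2). ∎
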